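\documentclass[runningheads]{llncs}
\usepackage{amssymb, amsmath, booktabs}
\usepackage[linesnumbered, ruled, vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand*{\MaxSAT}{\textsc{Max} $r$-\textsc{SAT}}
\newcommand*{\PlMaxSAT}{\textsc{Planar Max} $r$-\textsc{SAT}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dom}{dom}

\title{Simpler Small-Space Approximation Algorithms for Max $r$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Simpler Small-Space Max $r$-SAT Approximation}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
An instance of \MaxSAT{} is a CNF formula with $n$ variables and $m$ clauses
of length at most $r$, and the task is to satisfy as many clauses as possible.
Biswas and Raman (2021) gave deterministic algorithms which output
approximately optimal assignments using read-only input and sublinear work
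space. We give simpler proofs of their theorems, with smaller space bounds.
Write $N = n + m$.

For general formulas, we compute a $(\sqrt{2}/2)$-approximation in time
$N^{O(1)}$ using $O(\log N)$ bits, whatever the value of $r$. The algorithm
adds a fixed amount of noise to a weighted majority assignment. Its analysis
is one inequality per clause, checked by hand.

For formulas with planar incidence graphs, we compute a
$(1-\epsilon)$-approximation in time $N^{O(r/\epsilon)}$ using
$O((r/\epsilon)\log^2 N)$ bits. The proof needs neither a space-efficient
planar breadth-first search nor an algorithm for tree decompositions, and the
$\sqrt{n}\log n$ term of the earlier space bound disappears.
\end{abstract}

\section{Introduction, Motivation and Our Results}

The approximability of satisfiability problems in polynomial time has been
studied since the work of Johnson~\cite{Joh74}. One can also ask how well
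they can be approximated by an algorithm which has too little memory to store
its own answer. Biswas, Raman and Saurabh~\cite{BRS21} studied this question
for several optimization problems, and Biswas and Raman~\cite{BR21} took it up
for \MaxSAT{}. This paper revisits the latter work.

In \MaxSAT{} we are given clauses $C_1, \dots, C_m$, each with at most $r$
literals, on variables $x_1, \dots, x_n$. We seek an assignment maximizing the
number of satisfied clauses. The \emph{incidence graph} of the formula joins
each clause to the variables occurring in it. When this graph is required to
be planar, the problem is called \PlMaxSAT{}.

For general formulas, \cite[Theorems 1 and 2]{BR21} give the ratio $0.618$ in
time $n^{O(1)}$ with $O(\log n)$ bits, and the ratio $\sqrt{2}/2$ in time
$n^{O(r)}$ with $O(r \log n)$ bits. The first rests on a theorem of Lieberherr
and Specker~\cite{LS81}. The second imports the analysis of Chou, Golovnev and
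Velusamy~\cite[Section 7]{CGV20}, which bounds the optimum in terms of the
total bias of the formula, distinguishes two ranges of that bias, and tunes a
rounding probability to it.

For planar formulas, \cite[Theorem 3]{BR21} gives the ratio $1 - \epsilon$ in
time $n^{O(r/\epsilon)}$ with
$O(\max\{\sqrt{n}\log n, (r/\epsilon)\log^2 n\})$ bits. It implements the
scheme of Khanna and Motwani~\cite{KM96} using two substantial subroutines:
breadth-first search (BFS) in planar graphs in sublinear
space~\cite{CT15},\footnote{Theorem 1 of \cite{CT15} is stated with space
$O(n^{1/2+\delta})$ for constant $\delta > 0$, while \cite{BR21} quotes it
with space $O(\sqrt{n}\log n)$. We do not need either form.} and the
computation of balanced tree decompositions~\cite{EJT10}.

\subsubsection*{The Model.}
As in \cite{BR21}, algorithms are deterministic and run on a RAM. The input is
read-only, the output is a write-only stream, and space is the number of bits
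of working memory. We allow repeated clauses and state bounds in terms of
$N = n + m$. If $m = n^{O(1)}$, as is implicit when \cite{BR21} counts clauses
with $O(\log n)$ bits, then $N$ may be replaced by $n$ throughout.

\subsubsection*{Related Work.}
Rounding variables according to their biases is an established technique,
analyzed through linear programs by Feige and Jozeph~\cite{FJ15}. The work
closest to our first algorithm is \cite{CGV20}, whose clause weights we
truncate, and that of Boyland et al.~\cite{BHPSV21}, who add fixed noise to
the majority assignment for threshold predicates of a single arity. Recently,
Wang and Yang~\cite{WY26} and Lee and Le Gall~\cite{LL26} obtained the ratios
$0.7426$ and $0.7428$ for estimating the optimum value in streaming models.
They too ignore long clauses in the bias and compare with the optimum clause
by clause, but their inequalities involve a thousand or more bias classes and
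are verified by computer. Lemma~\ref{lem:noise} can be read as a certificate
of that kind with two classes. We claim no record for the ratio.

Our planar algorithm combines known ideas. The layering is
Baker's~\cite{Bak94}. Clustering by contracting heavy stars is due to
Czygrinow, Ha\'n\'ckowiak and Wawrzyniak~\cite{CHW08}, and a version with coin
flips is used by Levi and Ron~\cite{LR15}. Branching on balanced separators to
save space is Darwiche's recursive conditioning~\cite{Dar01}; see also
Allender et al.~\cite{ACLPT14}. Other small-space versions of Baker's method
use the planar BFS mentioned above~\cite{BM23} or work in an in-place
model~\cite{CMRS17}.

\subsubsection*{Results.}
The following two results imply all three theorems of \cite{BR21}.
\begin{itemize}
\item For \MaxSAT{} (Theorem~\ref{thm:general}), we obtain the ratio
$\sqrt{2}/2$ in time $N^{O(1)}$ with $O(\log N)$ bits, independently of $r$.
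The proof is self-contained. One rounding probability, essentially
$\sqrt{2}/2$, works for every formula, so the total bias and its case analysis
play no part.

\item For \PlMaxSAT{} (Theorem~\ref{thm:planar}), we obtain the ratio
$1-\epsilon$ in time $N^{O(r/\epsilon)}$ with $O((r/\epsilon)\log^2 N)$ bits.
The observation is that Baker's method only needs distances inside clusters of
diameter $(r/\epsilon)^{O(1)}$, and both the clusters and these distances are
cheap to compute. Beyond textbook facts, we cite only the treewidth bound for
planar graphs of small diameter and Reingold's connectivity algorithm.
\end{itemize}

\section{Preliminaries}

Let $[n] = \{1, \dots, n\}$, and assume $n \ge 2$. A clause is a set of
literals. We discard empty clauses and clauses containing both $x$ and
$\neg x$. This takes logarithmic space, preserves planarity, and cannot hurt
an approximation guarantee. Thus the literals of a clause are on distinct
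variables, and we may assume $r \le n$.

For an assignment $\phi$, let $\val(\phi)$ be the number of clauses it
satisfies, and let $\opt$ be the maximum of $\val$. We call $\phi$ a
\emph{$\rho$-approximation} if $\val(\phi) \ge \rho \cdot \opt$. Every clause
is satisfied by the all-$0$ or the all-$1$ assignment, so $\opt \ge m/2$.

\subsection{Time and Space Overheads}\label{sec:stages}

A \emph{stage} is a procedure which reads the input and the outputs of earlier
stages, and runs in time $N^{O(1)}$ with $O(\log N)$ bits. Here the constants
are absolute and $N$ always refers to the original formula. Outputs of stages
are never stored. When one of their bits is needed, the stage producing it is
run again. Under such composition, running times multiply and space bounds
add. Hence $s$ stages take time $N^{O(s)}$ and use $O(s \log N)$ bits.

\subsection{A Hash Family}

Both algorithms are derandomized with the standard polynomial
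family~\cite{WC81}.

\begin{proposition}\label{prop:hash}
For $N \ge 2$, there are a number $p > 1/2$ with
\[
  \frac12 - \frac{1}{2N^2} < p^2 \le \frac12
\]
and a family $\mathcal{H}$ of functions $[N] \to \{0,1\}$ with the following
properties. For uniformly random $h \in \mathcal{H}$, the values $h(i)$ are
$4$-wise independent and each is $1$ with probability $p$. The members of
$\mathcal{H}$ have $O(\log N)$-bit descriptions, and can be enumerated and
evaluated in time $N^{O(1)}$ using $O(\log N)$ bits.
\end{proposition}

\begin{proof}
Find a prime $M$ with $3N^2 < M \le 6N^2$ by trial division. Let $T$ be the
largest integer with $2T^2 \le M^2$, and put $p = T/M$. Then
$1/2 \ge p^2 > (1/\sqrt{2} - 1/M)^2 > 1/2 - 1/(2N^2)$, and in particular
$p > 1/2$. Each of the $M^4$ polynomials $g$ of degree at most $3$ over
$\mathbb{Z}_M$ gives a member $h$ of $\mathcal{H}$, with $h(i) = 1$ exactly
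when $g(i) \in \{0, \dots, T-1\}$. By interpolation, the values of a random
$g$ at any four distinct points are independent and uniform.
\qed
\end{proof}

\section{\MaxSAT{}}\label{sec:general}

In this section we show that a noisy majority vote achieves the ratio
$\sqrt{2}/2$, and then fix the noise using Proposition~\ref{prop:hash}.

\begin{definition}[Majority Assignment]
A clause $C$ has weight $w_C = 4, 2, 1$ if it has $1, 2, 3$ literals
respectively, and weight $w_C = 0$ if it is longer. The majority assignment
$\mu$ sets $x$ to $1$ if the clauses containing $x$ weigh at least as much in
total as those containing $\neg x$, and to $0$ otherwise.
\end{definition}

Let $t_C(\psi)$ be the number of literals of $C$ which are true under $\psi$.
The sum $\sum_C w_C\, t_C(\psi)$ has one contribution from each variable, and
$\mu$ maximizes each contribution. Therefore
\begin{equation}\label{eq:majority}
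  \sum_C w_C\, t_C(\mu) \ \ge\ \sum_C w_C\, t_C(\psi)
  \qquad \text{for every assignment } \psi.
\end{equation}

\begin{lemma}\label{lem:noise}
Let $1/2 \le p \le \sqrt{2}/2$. Obtain $\phi$ from $\mu$ by keeping each value
with probability $p$ and flipping it otherwise, the choices being $4$-wise
independent. Then $\mathbb{E}[\val(\phi)] \ge p \cdot \opt$.
\end{lemma}

\begin{proof}
Put $q = 1 - p$ and $\lambda = (2p-1)/4 \ge 0$. We claim that every clause $C$
satisfies
\begin{equation}\label{eq:clause}
  \Pr[\phi \text{ satisfies } C] \ \ge\ p + \lambda w_C\,(t_C(\mu) - 1).
\end{equation}
Let $k = |C|$ and $a = t_C(\mu)$. If $k \ge 4$, the right side is $p$. Each
literal is false under $\phi$ with probability at most $p$, so the left side
is at least $1 - p^4 \ge 3/4 > p$.

If $k \le 3$, the left side is $1 - p^k (q/p)^a$. This is concave in $a$ and
the right side is affine in $a$, so it suffices to check $a = 0$ and $a = k$.
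The inequalities to be checked are these.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c@{\qquad}l@{\qquad}l}
\toprule
$k$ & $a = 0$ & $a = k$ \\
\midrule
$1$ & $1 - p \ge 1 - p$       & $1 - q \ge p$ \\
$2$ & $1 - p^2 \ge 1/2$       & $1 - q^2 \ge 2p - 1/2$ \\
$3$ & $1 - p^3 \ge p/2 + 1/4$ & $1 - q^3 \ge 2p - 1/2$ \\
\bottomrule
\end{tabular}
\end{center}
The first row holds with equality. Both entries of the second row say that
$p^2 \le 1/2$. The third row follows from $p^3 + p/2 \le p < 3/4$ and
$q^3 \le q^2$. This proves \eqref{eq:clause}.

Now let $\psi$ be an optimal assignment. Summing \eqref{eq:clause} and
applying \eqref{eq:majority} gives
\[
  \mathbb{E}[\val(\phi)] \ \ge\
  \sum_C \bigl(p + \lambda w_C\,(t_C(\psi) - 1)\bigr).
\]
A clause satisfied by $\psi$ contributes at least $p$ to this sum. Any other
clause contributes $p - \lambda w_C \ge p - (2p - 1) \ge 0$.
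\qed
\end{proof}

\begin{theorem}\label{thm:general}
For any instance of \MaxSAT{}, a $(\sqrt{2}/2)$-approximation can be computed
in time $N^{O(1)}$ using $O(\log N)$ bits of space, with constants independent
of $r$. In particular, if no clause is repeated, the time is $n^{O(r)}$ and
the space is $O(r \log n)$ bits.
\end{theorem}

\begin{proof}
Take $p$ and $\mathcal{H}$ from Proposition~\ref{prop:hash}. For
$h \in \mathcal{H}$, let $\phi_h$ agree with $\mu$ on $x_i$ exactly when
$h(i) = 1$. The algorithm finds an $h$ maximizing $\val(\phi_h)$ and outputs
$\phi_h$. Each value $\mu(x_i)$ is recomputed when needed by scanning the
formula. Only two members of $\mathcal{H}$ and a constant number of counters
are stored, which gives the bounds in terms of $N$. Without repeated clauses
we have $m \le (2n+1)^r$, which gives the bounds in terms of $n$.

Let $s$ be the value of the output. By Lemma~\ref{lem:noise},
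$s \ge p \cdot \opt$. Since $\opt < N$,
\[
  2s^2 \ \ge\ (1 - 1/N^2)\opt^2 \ >\ \opt^2 - 1.
\]
Both $2s^2$ and $\opt^2$ are integers, so $2s^2 \ge \opt^2$.
\qed
\end{proof}

\section{\PlMaxSAT{}}\label{sec:planar}

In this section we delete a few clauses so that the incidence graph has small
treewidth, and solve what remains exactly. The first step is to cut the graph
into clusters of small diameter. Given a partition of the vertices, call an
edge \emph{crossing} if its ends lie in different parts.

\begin{lemma}\label{lem:cluster}
Let $G = ([N], E)$ be a planar graph and $t \ge 1$ an integer. In $O(t)$
stages, one can compute a partition of $[N]$ with at most $(24/25)^t |E|$
crossing edges, in which every part induces a connected subgraph of diameter
less than $3^t$.
\end{lemma}

\begin{proof}
Each part is named by one of its vertices, and a partition is given by listing
for each vertex the name of its part. Start with singletons and perform $t$
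rounds of the following kind.

\textbf{Choosing neighbors.}
Let $W$ be the current number of crossing edges, and $e(P,Q)$ the number of
edges between parts $P$ and $Q$. Each part $P$ incident with a crossing edge
chooses a part $f(P) \ne P$ maximizing $e(P, f(P))$, with ties broken by name.
Contracting the parts and merging parallel edges gives a simple planar graph.
We can dismantle that graph by repeatedly removing a vertex with at most five
remaining neighbors. Charging each crossing edge to the first of its two parts
to be removed shows that $W \le 5 \sum_P e(P, f(P))$.

\textbf{Merging.}
For $h \in \mathcal{H}$, mark the parts whose names $h$ maps to $1$. Whenever
$P$ is unmarked and $f(P)$ is marked, merge $P$ into $f(P)$, which keeps its
name. For random $h$, this happens to each choosing part $P$ with probability
$p(1-p) \ge (\sqrt{2} - 1)/2 > 1/5$. The $e(P, f(P))$ edges between the two
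parts then stop crossing. No edge is counted twice here, since only one of its
ends is in an unmarked part. So for some $h$ at least $W/25$ edges stop
crossing. We try every $h$ and use the first that leaves the fewest crossing
edges. All of this is done by counting, so a round is one stage.

Each new part consists of an old part and possibly some old parts adjacent to
it. A diameter bound $D$ thus becomes $3D + 2$, and after $t$ rounds it is
$3^t - 1$.
\qed
\end{proof}

Within these clusters, BFS levels can be found by repeated squaring, as in
Savitch's algorithm~\cite{Sav70}. We combine this with the following classical
bound.

\begin{proposition}[Robertson and Seymour~\cite{RS84}]\label{prop:tw}
A connected planar graph of diameter at most $d$ has treewidth at most $3d+1$.
\end{proposition}

\begin{lemma}\label{lem:delete}
Let $F$ be an instance of \PlMaxSAT{} and $k \ge 2$ an integer. In
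$O(\log(rk))$ stages, one can delete at most $2m/k$ clauses of $F$ so that the
remaining incidence graph has treewidth less than $12k$.
\end{lemma}

\begin{proof}
If $k > N$, delete nothing. Otherwise, apply Lemma~\ref{lem:cluster} to the
incidence graph $G$ with $t = 25\lceil \log_2(rk) \rceil$. As $G$ has at most
$rm$ edges, at most $m/k$ edges are crossing. Let $G_0$ be $G$ without these
edges.

\textbf{Computing levels.}
Let $d_i(u,v)$ be the distance from $u$ to $v$ in $G_0$ if it is at most
$2^i$, and $\infty$ otherwise. The table $d_0$ is read off from $G_0$, and
\[
  d_{i+1}(u,v) = \min_z \bigl(d_i(u,z) + d_i(z,v)\bigr),
\]
so each table takes one stage. Since $2^{2t} \ge 3^t$, the table $d_{2t}$
contains all distances within parts. The \emph{level} $\ell(v)$ is the
distance in $G_0$ from $v$ to the vertex naming its part.

\textbf{Deleting clauses.}
Give each clause $C$ the class $\lfloor \ell(C)/2 \rfloor \bmod k$, and let
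$j \in \{0, \dots, k-1\}$ be a class with the fewest clauses. Delete the
clauses of class $j$ and the clauses incident with a crossing edge. This is
one more stage, and at most $m/k + m/k$ clauses are deleted.

\textbf{Bounding the treewidth.}
A component $K$ of the remaining graph lies in one part $P$. The levels of $P$
consist alternately of variables and of clauses. So for some
$c \in \{2j, 2j+1\}$, all levels of $P$ congruent to $c$ modulo $2k$ have been
deleted entirely. Since $K$ is connected, its levels lie in
$\{a, \dots, a + 2k - 2\}$, where $a$ is its lowest level. In $G[P]$, remove
the levels above $a + 2k - 2$. If $a > 0$, also contract the levels below $a$,
which induce a connected subgraph, into the vertex naming $P$. The result is a
planar graph containing $K$, in which every vertex is within distance $2k-1$
of that vertex. By Proposition~\ref{prop:tw}, the treewidth of $K$ is at most
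$3(4k-2) + 1 < 12k$.
\qed
\end{proof}

To solve the remaining formula we do not construct a tree decomposition. It is
enough that small separators exist, because we can afford to find them by
exhaustive search. Components are identified using the next result.

\begin{proposition}[Reingold~\cite{Rei08}]\label{prop:conn}
Whether two vertices of an undirected $N$-vertex graph are connected can be
decided in time $N^{O(1)}$ using $O(\log N)$ bits.
\end{proposition}

\begin{algorithm}[t]
\KwIn{a partial assignment $\psi$ and a vertex $v$ of $G - \dom\psi$}
let $K$ denote the component of $G - \dom\psi$ containing $v$\;
\If{$K$ contains no variable}{
  \Return{$1$ if $\psi$ satisfies the clause $v$, and $0$ otherwise}\;
}
find the first set $S$ of at most $rw$ variables of $K$ such that every
component of $K - S$ contains at most half of the variables of $K$\;
\Return{$\max_{\sigma \colon S \to \{0,1\}} \sum_{u}
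\mathtt{Solve}(\psi \cup \sigma, u)$, where $u$ ranges over the least vertices
of the components of $K - S$}\;
\caption{$\mathtt{Solve}(\psi, v)$}\label{alg:solve}
\end{algorithm}

\begin{lemma}\label{lem:exact}
Given an integer $w$ and an instance of \MaxSAT{} whose incidence graph $G$
has treewidth less than $w$, an optimal assignment can be computed in time
$N^{O(rw)}$ using $O(rw \log^2 N)$ bits of space.
\end{lemma}

\begin{proof}
We use Algorithm~\ref{alg:solve}, in which $\dom\psi$ is the set of variables
assigned by $\psi$.

\textbf{The set $S$ exists.}
Let $X \ne \emptyset$ be the set of variables of $K$. Take a rooted tree
decomposition of $K$ with bags of size at most $w$. Choose a deepest node
whose subtree's bags cover more than half of $X$, and let $B$ be its bag. A
component of $K - B$ either lies within the bags of one child's subtree, or
avoids all bags of the node's subtree. In both cases it contains at most half
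of $X$. Form $S$ from $B$ by replacing each clause with its neighbors in $K$.
Then $|S| \le rw$. The clauses of $B$ are isolated in $K - S$, and every other
component of $K - S$ lies in a component of $K - B$. So $S$ is as required.

\textbf{Correctness.}
Every variable of a clause in $K$ lies in $K$ or in $\dom\psi$. Once $S$ is
assigned, the components of $K - S$ partition the clauses of $K$ and share no
unassigned variable. By induction, $\mathtt{Solve}(\psi, v)$ returns the
largest number of clauses of $K$ satisfied by an extension of $\psi$. To print
such an extension, find a maximizing $\sigma$, print it, and recursively print
the extensions of $\psi \cup \sigma$ to the components of $K - S$. Doing this
with $\psi = \emptyset$ for each component of $G$ prints an optimal
assignment, with each variable appearing once.

\textbf{Resources.}
The number of variables in $K$ at least halves with each call, so the
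recursion has depth $O(\log N)$. A call stores $v$, $S$, the current and the
best $\sigma$, and a few counters, which is $O(rw \log N)$ bits. The
assignment $\psi$ is read from the stack. Components are not stored, and
membership in them is tested by Proposition~\ref{prop:conn}. The total space
is thus $O(rw \log^2 N)$ bits.

The choice of $S$ depends only on $K$. Hence the components arising at depth
$d$ do not depend on the values assigned. They are disjoint, so there are at
most $N$ of them. Each is visited at most $(2^{rw} + 1)^d$ times, where the
$+1$ accounts for printing. As $d = O(\log N)$, there are $N^{O(rw)}$ calls in
all. Each takes time $N^{O(rw)}$ outside its recursive calls.
\qed
\end{proof}

The approximation scheme is the composition of the last two lemmas.

\begin{theorem}\label{thm:planar}
For any $0 < \epsilon < 1$ and any instance of \PlMaxSAT{}, a
$(1-\epsilon)$-approximation can be computed in time $N^{O(r/\epsilon)}$ using
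$O((r/\epsilon)\log^2 N)$ bits of space. If no clause is repeated, the same
bounds hold with $n$ in place of $N$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:delete} with $k = \lceil 4/\epsilon \rceil$, and solve
the remaining formula by Lemma~\ref{lem:exact} with $w = 12k$. At most
$2m/k \le \epsilon m/2 \le \epsilon \cdot \opt$ clauses are deleted, so the
output satisfies at least $(1-\epsilon)\opt$ clauses. By
Section~\ref{sec:stages}, the time is $N^{O(\log(rk))} \cdot N^{O(rk)}$ and
the space is $O(\log(rk)\log N + rk\log^2 N)$ bits, as claimed.

Finally, suppose no clause is repeated. A bipartite planar graph has at most
twice as many edges as vertices, so at most $2n$ clauses have three or more
variables. The pairs of variables that carry a two-variable clause form a
simple planar graph, so there are at most $3n$ such pairs. Each variable and
each pair carries $O(1)$ distinct clauses on exactly those variables. Hence
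$N = O(n)$.
\qed
\end{proof}

\end{document}
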